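# Oscillation and sensitivity analysis of optimal dichotomous search

Claude

*Autonomous unpublished manuscript*

**Abstract**

An object hidden in one of $N$ locations is to be found by left–right queries at minimum expected cost. Every query has a price $\lambda$. In addition, the searcher pays either for the distance traveled or for each query that overshoots the object. For a fixed price, the monotonicity theorem of Hassin and Henig solves both problems in $O(N^2)$ operations. We determine how much is lost when the price varies. If the prior is given by $B$-bit integer weights, $B\ge\log N$, the optimal cost has $2^{\Theta(\min\{B,\log^2N\})}$ breakpoints in the worst case, and the first query alone can alternate between two points that often. Whether a given first query is optimal throughout a given range of prices can be decided in time $N^{O(\log N)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis this exponent is optimal up to a constant factor.

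*Keywords.* Dichotomous search, parametric dynamic programming, monotone policy, lower bounds.

## 1. Introduction

An object lies in one of the locations $1,\dots,N$, with probabilities proportional to nonnegative integer *weights* $w_1,\dots,w_N$. A query at the point $k$ asks whether its location is at most $k$. A *policy* places each query inside the current interval of uncertainty, according to the earlier answers, until one location remains. Each query costs $\lambda>0$, and there is a second charge, for travel or for overshooting. Our subject is the dependence of the optimal policy on $\lambda$.

Travel costs were studied by Murakami [14], Hu and Wachs [10], Wachs [16], and Hassin and Hotovely [7]. Costs that depend on the answer were studied by Cameron and Narayanamurthy [2] and Hinderer [8]. Hassin and Henig [6] covered both, for arbitrary priors, by extending a theorem of Knuth [12]: the optimal query is monotone in the ends of the interval of uncertainty. This gives an $O(N^2)$ algorithm for each fixed $\lambda$.

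The closest work on varying costs concerns shortest paths whose edge lengths are affine in a parameter. Gusfield [5] bounded the number of breakpoints by $n^{O(\log n)}$, and Carstensen [3] showed that this is tight. Mulmuley and Shah [13] attained the bound with coefficients of $O(\log^3n)$ bits, and Gajjar and Radhakrishnan [4] did so in planar graphs. In those constructions every edge length can be chosen freely. In our two models the costs are prescribed and only the prior can be chosen. We know of no earlier superpolynomial bound for them.

We show that neither the monotonicity nor the efficiency obtained in [6] extends to the dependence on the price, and we give matching upper bounds. The construction also reduces the bit length in [4, 13] to the optimal order $\log^2n$. Section 2 states the results. Section 3 shows that both search models can simulate shortest paths in a grid, and Section 4 constructs the grid that proves the main theorem.

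## 2. Properties of the parametric solution

For a policy $\pi$, let $Q(\pi)$ be the sum over $i$ of $w_i$ times the number of queries made when the object is at $i$. Let $S(\pi)$ be the same weighted sum for one of the following quantities:

- *Travel model:* the distance traveled. The searcher starts at the point $0$, and points $j$ and $k$ are at distance $|j-k|$.
- *Direction-dependent model:* the number of *overshoots*, that is, of queries at points $k\ge i$.

Up to normalization, the minimum expected cost is
$$G(\lambda)=\min_\pi\{\lambda Q(\pi)+S(\pi)\}.$$
This function is concave and piecewise linear. Its pieces describe the optimal trade-off between the two costs. A first query is *optimal* if some optimal policy starts with it. Logarithms are to base 2.

Cheap queries favor a scan from the left end, and expensive queries favor bisection. One might therefore hope for the following companion to the monotonicity theorem.

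**Property 2.1.** *An optimal first query can be chosen as a monotone function of $\lambda$.*

We first limit how badly this property can fail. The bound holds in the general model of [6]. There a *state* records the number of queries made, the interval of uncertainty, and the end at which the searcher stands. Each query in each state has its own cost, and so has each terminal state. The proof combines Gusfield's halving argument [5] with the standard method of balancing trees [15]; see also [9].

**Theorem 2.2.** *Suppose that all costs in the general model are affine in $\lambda$. Then $G$ has $N^{O(\log N)}$ pieces, and so does the minimum cost $G_k$ of a policy starting at $k$. For rational data these functions can be computed in time $N^{O(\log N)}$ times a polynomial in the input length.*

**Proof.** Let $|s|$ be the number of locations in state $s$, and let $G[s]$ be the minimum weighted cost from $s$. Let $G[s;s']$ be the minimum weighted cost of a partial policy from $s$ in which one branch stops at $s'$ and all others are completed. We omit pairs for which no such policy exists. The *orders* of these two functions of $\lambda$ are $|s|$ and $|s|-|s'|$.

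A *move* is a query in a state $t$, with weighted cost $d$ and successor states $t',t''$ listed in either order. There are at most $2N^4$ moves. For $r=|s|\ge2$,
$$G[s]=\min\{G[s;t]+d+G[t']+G[t'']\},\tag{1a}$$
over moves with $|t|>r/2\ge|t'|,|t''|$. Indeed, every term is the cost of a policy, and every policy contains such a move. For $r=|s|-|s'|\ge1$,
$$G[s;s']=\min\{G[s;t]+d+G[t';s']+G[t'']\},\tag{1b}$$
over moves with $|s|-|t|\le r/2$, $|t'|-|s'|\le r/2$ and $|t''|\le r$. Here we take for $t$ the last state on the branch to $s'$ with $|s|-|t|\le r/2$.

A sum or minimum of concave piecewise linear functions has at most as many pieces as its arguments together. Let $P(r)$ be the largest number of pieces in a function of order at most $r$. Substituting (1a) for the last term of (1b), unless $t''$ is terminal, gives $P(r)\le16N^8P(\lfloor r/2\rfloor)$, with $P(0)=1$. Hence $P(N)=N^{O(\log N)}$. Each $G_k$ has the form $d+G[t']+G[t'']$.

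The same recursions compute the functions. Every piece is the cost of a partial policy, so its coefficients have polynomial length. □

Our main theorem says that the first query can be made to evaluate a Boolean formula on the digits of the price. Its proof occupies Sections 3 and 4.

**Theorem 2.3.** *Consider either the travel model or the direction-dependent model. Let $\varphi$ be a 3-CNF formula with $m^2$ variables and $c\ge1$ clauses. In time polynomial in $c2^m$ one can construct*

- *an instance with $2^m\le N\le(c2^m)^{O(1)}$ and weights of $O(m\log N)$ bits,*
- *a closed interval $\Lambda\subset(0,1)$ with rational endpoints of $O(\log N)$ bits, and*
- *two points $k'$ and $k''=k'+2$,*

*with the following properties.*

(i) *There are prices $\lambda_a\in\Lambda$, $a\in\{0,1\}^{m^2}$, increasing in the lexicographic order of $a$, such that the unique optimal first query at $\lambda_a$ is $k'$ if $a$ satisfies $\varphi$, and $k''$ otherwise.*

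(ii) *If $\varphi$ is unsatisfiable, then $k''$ is the unique optimal first query for every $\lambda\in\Lambda$.*

Let $\psi(N,B)$ be the largest number of breakpoints of $G$ over instances with at most $N$ locations and weights below $2^B$.

**Theorem 2.4** (Oscillation Theorem). *In both models, for all large $N$ and all $B\ge\log N$,*
$$\psi(N,B)=2^{\Theta(\min\{B,\log^2N\})}.$$
*In some such instance the optimal first query alternates $2^{\Omega(\min\{B,\log^2N\})}$ times between two points, along an increasing sequence of prices at which it is unique. In particular, Property 2.1 fails.*

**Proof.** The slopes of $G$ are distinct integers in $[0,N^22^B]$. This and Theorem 2.2 give the upper bound.

Apply Theorem 2.3 to the formula whose only clause is its last variable. For an absolute constant $C\ge1$, the instance has at most $2^{Cm}$ locations and weights of at most $Cm^2$ bits. The first query alternates along the $2^{m^2}$ prices $\lambda_a$. No policy is optimal at two consecutive ones, so a breakpoint lies between them. Take $m=\lfloor\min\{\sqrt B,\log N\}/C\rfloor$. □

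By concavity, a complete policy is optimal throughout a price interval exactly when it is optimal at both ends. Two runs of the algorithm of [6] decide this. The same question about the first query alone is much harder. We use the Exponential Time Hypothesis (ETH) [11], which implies that satisfiability of 3-CNF formulas with $v$ variables cannot be decided in time $2^{o(v)}$.

**Corollary 2.5.** *In both models, whether a given first query is optimal throughout a given price interval can be decided in time $N^{O(\log N)}$ times a polynomial in the input length. Under ETH it cannot be decided in time $N^{o(\log N)}$, even if all input numbers have $O(\log^2N)$ bits. The same holds for deciding whether the query is optimal somewhere in the interval.*

**Proof.** For the upper bound, compute and compare $G_k$ and $G$.

A formula with $v$ variables has $O(v^3)$ distinct clauses. Pad it to $m^2$ variables, $m=\lceil\sqrt v\,\rceil$. Theorem 2.3 gives $\log N=\Theta(\sqrt v)$. If the formula is unsatisfiable, $k''$ is optimal throughout $\Lambda$ and $k'$ is nowhere optimal. If it is satisfiable, both statements fail. Finally, $N^{o(\log N)}=2^{o(v)}$. □

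**Remark 2.6.** These are worst-case results. The priors are specially designed, the intervals $\Lambda$ are short and close to zero, and in the travel model some weights are zero.

## 3. Applications of search to paths in a grid

The *grid of order $n$* has vertices $(j,u)$, $0\le u\le j\le n$. We call $j$ the *column*. For $j<n$, a *level* edge leads from $(j,u)$ to $(j+1,u)$ and a *rising* edge leads to $(j+1,u+1)$. Edge $f$ has length $\alpha_f+\beta_fx$, where $x$ is a parameter. Paths run from $(0,0)$ to column $n$.

**Lemma 3.1.** *Let $n\ge2$, and let all $\alpha_f,\beta_f$ be integers of absolute value at most the positive integer $U$. In either model one can construct, in polynomial time, an instance with $n\le N\le n^{O(1)}$ and weights of $O(\log nU)$ bits, a point $k'$, and positive rationals $\lambda_0,\varepsilon$ of $O(\log n)$ bits with $\lambda_0+\varepsilon<1$, such that the following holds.*

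*For $x\in[0,\frac12]$ and $\lambda=\lambda_0+\varepsilon x$, only $k'$ and $k'+2$ can be optimal first queries. The former is optimal exactly when some shortest path starts with the level edge, and the latter exactly when some shortest path starts with the rising edge.*

The idea is to make the last location heavy and the others almost uniform. The searcher then advances in nearly equal jumps, and small changes in the weights decide which jumps are short and which are long. A quadratic penalty excludes all other behavior; such a penalty is also used to exclude unwanted paths in [4]. We begin with the part of the proof common to both models.

**Nodes.** Extend the grid by the vertices $(j,u)$ with $n<j\le2n$ and $j-n\le u\le n$, joined by level and rising edges of length zero. All paths now end at $(2n,n)$.

Give the vertex $(j,u)$ the *layer* $2j$ and the *height* $4u-2j$. Give the midpoint of each edge the average layer and height of its ends. Vertices and midpoints are called *nodes*. Put
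$$L=4n,\qquad D=100L^5.$$
The layers are $0,\dots,L$, and heights are at most $L/2$ in absolute value.

Vertex heights are even and, within a layer, congruent modulo 4. Midpoint heights are odd. Thus the layer and height of a midpoint determine its two ends, and:

- Heights of distinct nodes in one layer differ by at least 2. In particular, there are at most $L^2$ nodes.
- Heights of nodes in consecutive layers differ by 1 if the nodes are a midpoint and one of its ends, and by at least 3 otherwise.

**Weights.** Let $N=M+1$. Location $N$ has weight $H$, and the other locations are called *light*. Each model will specify $M,H,\lambda_0,\varepsilon$, coordinates $0=y_0<\dots<y_M=LD$, and corrections $e_k$ with $e_0=e_M=0$. The light weights are then defined by
$$w_1+\dots+w_k=y_k-e_k .$$
We identify the node of layer $t$ and height $z$ with the point $k$ for which $y_k=tD+z$.

Put $\delta=\lambda_0/(12M)$ and $\sigma=\delta/(4U)$. Let $D_f=D-1$ for a level edge and $D_f=D+1$ for a rising edge. Each half of $f$ advances the coordinate by $D_f$. Define
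$$q_f=\sigma\beta_f,\qquad s_f=\sigma(\varepsilon\alpha_f-\lambda_0\beta_f),\qquad \xi_f=(s_f-q_f)/D_f .$$
Then
$$\lambda q_f+s_f=\sigma\varepsilon(\alpha_f+\beta_fx).\tag{2}$$
Let $\eta_f=2q_f-s_f$ in the travel model and $\eta_f=s_f$ in the direction-dependent model. In both cases $|\xi_f|,|\eta_f|\le\delta$. For a node $k$, let $(\xi_k,\eta_k)$ be $(\xi_f,\eta_f)$ if $k$ is the midpoint of $f$, and $(0,0)$ if $k$ is a vertex.

The weights below are rationals of size $n^{O(1)}$ with a common denominator of size $Un^{O(1)}$. Clearing it gives the stated bit length and does not change the optimal policies.

**Checkpoints.** The *checkpoints* $k_1<\dots<k_R=M$ of a policy are its queries when the object is at $N$. Put $k_0=0$. For $0\le t<R$, *block* $t$ is $\{k_t+1,\dots,k_{t+1}\}$. Let $P_t$ be its weight and let $\Delta_t=y_{k_{t+1}}-y_{k_t}$.

Sums over $t$ run from $0$ to $R-1$, so $\sum_t\Delta_t=LD$. Summation by parts gives
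$$\sum_ty_{k_{t+1}}P_t=\tfrac12(LD)^2+\sum_t\left(\tfrac12\Delta_t^2+\Delta_te_{k_t}\right),\tag{3a}$$
$$-\sum_ty_{k_t}P_t=-\tfrac12(LD)^2+\sum_t\left(\tfrac12\Delta_t^2-\Delta_te_{k_{t+1}}\right).\tag{3b}$$
Write $Q=HR+Q'$, where $Q'$ comes from the light locations. We will have $LD\le M$, and hence $0\le Q'\le M^2$. Below, "const" denotes a quantity that does not depend on the policy within the class considered.

Each model has a way of *scanning* a block. A *path policy* scans every block, and $k_0,\dots,k_L$ are the successive nodes of a path. We prove two facts.

(P1) For path policies, $Q=\text{const}+\sum q_f$ and $S=\text{const}+\sum s_f$, summed over the edges of the path.

(P2) Every optimal policy is a path policy.

By (2), these imply Lemma 3.1, with $k'$ the node of layer 1 and height $-1$. In the travel model we first pass to an equivalent instance.

**Travel costs.** Let
$$M=LD,\quad y_k=k,\quad H=8D^2M^2,\quad\lambda_0=(D^2+4)/H,\quad\varepsilon=1/H .$$
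Then $\lambda H=D^2+4+x$ and $\lambda Q'\le\frac14$. Call the points $(t-\frac12)D$, $t=1,\dots,L$, *blind*, and all other points *usable*. Set

- $e_k=\xi_k$ at every node $k$, and $e_{k+1}=\frac14+\xi_k+\eta_k$ for every node $k<M$;
- $e_v=\frac54$ and $e_{v+1}=\frac94$ for every blind point $v$;
- $e_k=\frac14$ elsewhere.

Thus $w_v=w_{v+1}=0$ for blind $v$, and all other light weights lie in $[\frac12,3]$. For a node $k<M$ we have $w_{k+1}=\frac34-\eta_k$. At every point that is not a node, $e_k\ge\frac15$.

*Removing the blind points.* For each blind $v$, merge the locations $v,v+1$ and forbid the query at $v$. A policy for the merged instance extends to the original one at no cost.

Conversely, a policy $\pi$ can be simulated in the merged instance. Replace a query at a blind $v$ by one at the neighbor $v\pm1$ from which $\pi$ reaches $v$. Omit any query whose answer is already known, and finish arbitrarily if necessary. For an object of positive weight the answers are unchanged, and the new stops lie in order along the route of $\pi$. The points bounding its location are usable and are queried by $\pi$, so it is located at no greater cost.

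The simulation preserves the first query, except that a blind $v$ becomes $v-1$, which is not a node. Hence it suffices to prove (P1) and (P2) for the merged instance.

*Scanning.* To scan a block is to query its usable points from right to left until the object is located. Given the checkpoints, this minimizes the travel for every object, because the searcher goes straight to the leftmost point that must still be queried.

Suppose a policy first departs from a scan when standing at $j$. Let $j''<j'$ be the two usable points preceding $j$. The policy jumps to a point at most $j''$, and must return to $j'$ for both locations adjacent to $j'$. Each of them incurs at least one more unit of travel than in the scan, and one of them has weight at least $\frac12$. Since $\lambda Q'\le\frac14$, scanning every block is strictly better. So optimal policies scan.

*The cost of a scanning policy.* Let $\rho(k)$ count the usable points in $\{1,\dots,k\}$. An object $i$ of positive weight in block $t$ requires
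$$2k_{t+1}-(i-1)\ \text{ units of travel and }\ t+1+\rho(k_{t+1})-\rho(i-1)\ \text{ queries},$$
each reduced by one if $i=k_t+1$. By (3a),
$$S=\text{const}+\sum_t\left(\Delta_t^2+2\Delta_te_{k_t}-w_{k_t+1}\right).\tag{4}$$
For a path policy $t+\rho(k_t)=k_t$, so (3a) also gives
$$Q=\text{const}+\sum_t\left(\tfrac12\Delta_t^2+\Delta_te_{k_t}-w_{k_t+1}\right).$$
On every path $\sum_t\Delta_t^2=L(D^2+1)$. Apart from constants, edge $f$ therefore contributes $2D_f\xi_f+\eta_f=s_f$ to $S$ and $D_f\xi_f+\eta_f=q_f$ to $Q$. This is (P1).

By (4), the cost of any scanning policy is a constant plus
$$\sum_t\left[(\Delta_t-D)^2+2\Delta_te_{k_t}+4+x-w_{k_t+1}\right]+\lambda Q'.\tag{5}$$
Each bracket is at least $(\Delta_t-D)^2$. It is also at least $2\Delta_t/5$ if $k_t$ is not a node. The terms in $\xi$ and $\eta$ at checkpoints that are nodes total at most $3M\delta\le\frac14$ in absolute value. Hence (5) is at most $5L$ for a path policy, and so also for an optimal policy.

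The $\Delta_t$ are integers, so an optimal policy has $\sum_t|\Delta_t-D|\le5L$. It follows that $|k_t-tD|\le5L$ for all $t$, that $R=L$, and that $2\Delta_t/5>5L$. Therefore each $k_t$ is a node, and it lies in layer $t$.

Among such policies, (5) differs from $\text{const}+\sum_t(\Delta_t-D)^2$ by at most $\frac12$. The last sum equals $L$ for a path policy and is at least $L+8$ otherwise. This proves (P2).

**Direction-dependent costs.** Let $M=L(D+1)$. Let $y_i-y_{i-1}=\frac12$ for $i=t(D+1)-D/2$ and $i=t(D+1)-D/2+1$, $t=1,\dots,L$, and let $y_i-y_{i-1}=1$ otherwise. A node $k$ of layer $t$ then satisfies $k=y_k+t$.

For each node $k>0$ set $e_k=\xi_k$ and $e_{k-1}=\frac14+\xi_k-\eta_k$. Set $e_k=0$ elsewhere. Then $w_k=\frac54-\eta_k$ at nodes, and all other light weights lie in $[\frac12,1+\delta]$. Put
$$H_0=100M^3,\quad H=H_0+\tfrac12D^2+\tfrac54,\quad\lambda_0=\frac5{4H_0},\quad\lambda_0+\varepsilon=\frac5{4(H_0-1)} .$$
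Every price considered equals $5/(4(H_0-\gamma))$ for some $\gamma\in[0,1]$. Thus $\lambda\le1/(64M^3)$ and
$$\lambda H=\tfrac54+\lambda\Gamma,\qquad\text{where }\ \Gamma=\tfrac12D^2+\tfrac54+\gamma\le M^2 .$$

*Scanning.* Here a block is scanned from left to right. An object $i$ in block $t$ then requires
$$2\ \text{ overshoots and }\ t+1+i-k_t\ \text{ queries},$$
each reduced by one if $i=k_{t+1}$. No policy with the same checkpoints overshoots less, since both $k_{t+1}$ and $i$ must be queried.

If a policy departs from the scan, the leftmost location of the current interval suffers at least three overshoots. This costs at least $\frac12$, which exceeds $\lambda Q'$. So optimal policies scan.

*The cost of a scanning policy.* We have $S=2LD-\sum_tw_{k_{t+1}}$. The cost is therefore a constant plus
$$\sum_t\left(\tfrac54-w_{k_{t+1}}\right)+\lambda(R\Gamma+Q').\tag{6}$$
The last term lies in $[0,\frac1{32}]$. In the sum, the nodes contribute at most $M\delta<\frac1{100}$ in absolute value, while any other checkpoint contributes at least $\frac14-\delta$. Hence all checkpoints of an optimal policy are nodes.

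Consider scanning policies whose checkpoints are nodes, so that $R\le L^2$. Let $\ell_t$ be the layer of $k_t$, and put $J=\sum_t(t-\ell_t)P_t$. Then $|J|\le L^3D$. Substituting $k_t=y_{k_t}+\ell_t$ in the query count and using (3b),
$$Q'=\text{const}+J+\sum_t\left(\tfrac12\Delta_t^2-\Delta_t\xi_{k_{t+1}}-\tfrac54+\eta_{k_{t+1}}\right).\tag{7}$$
For a path policy $J=0$. Apart from constants, edge $f$ contributes $\eta_f=s_f$ to $S$ and $\eta_f-D_f\xi_f=q_f$ to $Q$. This is (P1).

By (6) and (7), the cost divided by $\lambda$ differs by at most $3M\delta/\lambda_0=\frac14$ from
$$\text{const}+\tfrac12\sum_t(\Delta_t-D)^2+\gamma R+J .$$
Comparison with a path policy shows that an optimal policy has
$$\sum_t(\Delta_t-D)^2\le3L+1+2L^3D\le3L^3D .$$
By the Cauchy–Schwarz inequality, $\sum_t|\Delta_t-D|\le\sqrt{3L^5D}<D/5$. Hence $\ell_t=t$ for all $t$, so that $R=L$ and $J=0$.

As before, $\sum_t(\Delta_t-D)^2$ equals $L$ for a path policy and is at least $L+8$ otherwise. This proves (P2) and completes the proof of Lemma 3.1. □

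## 4. Proof of the main theorem

We construct a grid whose first edge evaluates $\varphi$ on the digits of $x$. The use of three rescaled recursive copies comes from the constructions in [3, 13, 4]. Erasing an intermediate value by computing it again is Bennett's device [1]. Our analysis follows only the differences between distances from neighboring vertices, which keeps the coefficients small.

Let $V_j(u)$ be the distance from $(j,u)$ to column $n$. For $j\ge1$, the *register* of column $j$ is the smallest interval containing all differences $V_j(u+1)-V_j(u)$. The register of column $n$ is $\{0\}$.

We assign lengths backwards, one column at a time, by two kinds of *instructions*:

- $\mathrm{Add}(g)$: both edges leaving $(j,u)$ have length $gu$. Here $g$ is an integer or an integer multiple of $x$.
- $\mathrm{Test}(\theta,A)$: the level edge leaving $(j,u)$ has length $\theta+Au$, and the rising edge has length $0$.

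A sequence of instructions, started with register $I$, *adds* a number or an interval $E$ if the resulting register is contained in $I+E$.

**Lemma 4.1.** *$\mathrm{Add}(g)$ adds $g$, and $\mathrm{Test}(\theta,A)$ adds $\operatorname{conv}\{0,A\}$. The test adds $A$ if $\min I>\theta+n|A|$, and adds $0$ if $\max I<\theta-n|A|$.*

**Proof.** If the successive differences of two functions lie in an interval, so do those of their minimum. The two instructions give, respectively,
$$V_j(u)=gu+\min\{V_{j+1}(u),\,V_{j+1}(u+1)\},$$
$$V_j(u)=\min\{V_{j+1}(u)+\theta+Au,\ V_{j+1}(u+1)\}.$$
This proves the first sentence. Under the first condition on $I$, the first term attains the last minimum for every $u$. Under the second condition, the second term does. □

Set
$$b=2^{m+3},\qquad n=(7c+m)3^{m+1}b,\qquad K=n^2,$$
and for $0\le i\le m$ define the scales
$$Z_i=K^{3(m-i)+1},\qquad Y_i=KZ_i,\qquad W_i=KY_i .$$
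Note that $Z_{i-1}=KW_i$, $n\ge4b\ge64$ and $n\ge c$.

For $x\in[0,\frac12]$, define digits and remainders by $r_0=x$, $d_i=\lfloor br_{i-1}\rfloor$ and $r_i=br_{i-1}-d_i$. Put
$$\nu_i=\lfloor4br_{i-1}+\tfrac12\rfloor=4d_i+\lfloor4r_i+\tfrac12\rfloor .$$
Call $x$ *$i$-clear* if none of $\nu_1,\dots,\nu_i$ is divisible by 4. Every $x$ is $0$-clear. If $4\nmid\nu_i$, then
$$\lfloor(\nu_i-1)/4\rfloor=\lfloor\nu_i/4\rfloor=d_i.\tag{8}$$

A *table* is an integer function $F$ on $\{0,\dots,4b-1\}$, extended by $F(-1)=F(0)$ and $F(4b)=F(4b-1)$. For an integer $g$, let $\mathrm{Rem}_0(g)$ be the instruction $\mathrm{Add}(gx)$. For $1\le i\le m$ we define two routines.

The routine $\mathrm{Look}_i(F)$ consists of:

1. $\mathrm{Rem}_{i-1}(4bW_i)$;
2. $\mathrm{Add}(F(0))$;
3. $\mathrm{Test}(\nu W_i,\,F(\nu)-F(\nu-1))$ for $\nu=1,\dots,4b-1$;
4. $\mathrm{Rem}_{i-1}(-4bW_i)$.

The routine $\mathrm{Rem}_i(g)$ consists of $\mathrm{Look}_i(\nu\mapsto-g\lfloor\nu/4\rfloor)$ followed by $\mathrm{Rem}_{i-1}(bg)$.

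By induction, $\mathrm{Rem}_i$ has $3^i(2b+1)-2b\le3^{m+1}b$ instructions, and $\mathrm{Look}_i$ has fewer.

**Lemma 4.2.** (a) *If $i\ge1$, $x$ is $(i-1)$-clear, $|F|\le Y_i$ and $I\subseteq[-Y_i,Y_i]$, then $\mathrm{Look}_i(F)$ adds $\operatorname{conv}\{F(\nu_i-1),F(\nu_i)\}$.*

(b) *If $x$ is $i$-clear, $|g|\le Z_i$ and $I\subseteq[-Z_i,Z_i]$, then $\mathrm{Rem}_i(g)$ adds $gr_i$.*

**Proof.** Part (b) holds for $i=0$. Assume it for $i-1$.

For (a), put $y=4br_{i-1}$. Step 1 adds $yW_i$. During steps 2 and 3 the register stays within
$$Y_i+Y_i+2(4b-1)Y_i\le2nY_i$$
of $yW_i$. Each test has $n|A|\le2nY_i$. For $\nu\ne\nu_i$, the threshold $\nu W_i$ is at distance at least $W_i/2>4nY_i$ from $yW_i$.

By Lemma 4.1, the tests with $\nu<\nu_i$ add their full amounts, and those with $\nu>\nu_i$ add zero. Steps 2 and 3 together therefore add $\operatorname{conv}\{F(\nu_i-1),F(\nu_i)\}$. The register is now bounded in absolute value by $4bW_i+2nY_i\le Z_{i-1}$, so step 4 adds $-yW_i$.

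For (b), the table is bounded by $bZ_i\le Y_i$. By (a) and (8), the first call adds $-gd_i$. The register is then bounded by $(b+1)Z_i\le Z_{i-1}$, so the second call adds $bgr_{i-1}$. The total is $gr_i$. □

**Proof of Theorem 2.3.** Divide the variables into $m$ consecutive groups of $m$. The variables of group $i$ are read from the last $m$ binary digits of $d_i$, the most significant first. In this way every $x$ determines an assignment $a(x)$.

For a literal in group $i$, define a table by $F(\nu)=Z_m$ if the literal is true when $d_i=\lfloor\nu/4\rfloor$, and $F(\nu)=0$ otherwise. The sequence of instructions has two parts.

*Clauses.* For each clause in turn, run $\mathrm{Look}_i(F)$ for each of its literals, then $\mathrm{Test}(Z_m/2,2)$, and then $\mathrm{Look}_i(-F)$ for each of its literals.

*Guards.* For $i=m,m-1,\dots,1$, run *guard $i$*. This is $\mathrm{Look}_i(F_i)$, where $F_i(\nu)=-Y_i$ if $\nu\equiv0$ or $3\pmod4$, and $F_i(\nu)=0$ otherwise.

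There are at most $(6c+m)3^{m+1}b+c<n$ instructions. Append copies of $\mathrm{Add}(0)$ to make their number $n-1$, and use them for columns $n-1,\dots,1$. At $(0,0)$, give the level edge length $2c-1$ and the rising edge length $0$. All coefficients are integers bounded by $U=nZ_0=n^{6m+3}$.

Let $h=V_1(1)-V_1(0)$. Every shortest path starts with the level edge if $h>2c-1$, and with the rising edge if $h<2c-1$.

Lemma 4.2(a) has the following consequence.

(G) If $x$ is $(i-1)$-clear and guard $i$ starts with the register in $[-Y_i,Y_i]$, then it does not raise the upper end of the register, and it leaves the register in $[-2Y_i,Y_i]\subseteq[-Y_{i-1},Y_{i-1}]$.

We distinguish two cases.

*Case 1: $x$ is $m$-clear.* We claim that each clause adds 2 if $a(x)$ satisfies it, and 0 otherwise. Inductively, the register is a single number in $[0,2c]$ when the clause begins. By Lemma 4.2(a) and (8), the first calls add $Z_m$ for each true literal. Since
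$$2c<Z_m/2-2n\qquad\text{and}\qquad Z_m>Z_m/2+2n,$$
the test adds 2 if some literal is true and 0 otherwise. The remaining calls remove the multiples of $Z_m$. Between calls the register lies in $[0,2c+3Z_m]\subseteq[-Y_m,Y_m]$, so the lemma applies each time. This proves the claim.

By (G), $h$ is at most twice the number of clauses satisfied by $a(x)$. If $\nu_i\equiv2\pmod4$ for all $i$, every guard adds zero and equality holds.

*Case 2: $x$ is not $m$-clear.* Let $i$ be the least index with $4\mid\nu_i$. We show that guard $i$ outweighs all earlier errors.

By the definitions, every call $\mathrm{Rem}_j(g)$ has $|g|\le Z_j$, and every call $\mathrm{Look}_j(F)$ has $|F|\le Y_j$. In the part of the sequence preceding guard $i$, repeatedly expand the calls $\mathrm{Look}_j$ with $j>i$ and $\mathrm{Rem}_j$ with $j\ge i$. Fewer than $n$ items remain, of three kinds:

- single instructions $\mathrm{Add}(A)$ or $\mathrm{Test}(\theta,A)$, where $A$ is an integer and $|A|\le Z_i$;
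- calls $\mathrm{Look}_j(F)$ with $j\le i$ and $|F|\le bZ_i$, which come from a literal or from $\mathrm{Rem}_i$;
- calls $\mathrm{Rem}_{i-1}(g)$ with $|g|\le bZ_i$, which come from $\mathrm{Rem}_i$.

Since $x$ is $(i-1)$-clear, Lemmas 4.1 and 4.2 show that each item adds $[-bZ_i,bZ_i]$, provided it starts with the register in $[-Y_i,Y_i]$. As $nbZ_i\le Y_i$, this proviso holds by induction for every item, and also for guard $i$.

Now $F_i(\nu_i-1)=F_i(\nu_i)=-Y_i$. Guard $i$ therefore leaves the register in $[-2Y_i,0]$. Applying (G) to the remaining guards gives $h\le0$.

If $\varphi$ is unsatisfiable, the two cases give $h\le2c-2$ for every $x\in[0,\frac12]$. Every shortest path then starts with the rising edge.

For an assignment $a$, let $a_i\in\{0,\dots,2^m-1\}$ be the integer represented by group $i$, and put
$$x_a=\sum_{i=1}^m(3\cdot2^m+a_i)\,b^{-i}+\tfrac12b^{-m}.$$
These numbers increase in the lexicographic order, and $a(x_a)=a$. All the remainders $r_0,\dots,r_m$ lie in $[\frac38,\frac12]$, so $\nu_i\equiv2\pmod4$ for every $i$. By Case 1, $h=2c$ if $a$ satisfies $\varphi$, and $h\le2c-2$ otherwise.

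Apply Lemma 3.1 to this grid, and put $\Lambda=[\lambda_0,\lambda_0+\varepsilon/2]$ and $\lambda_a=\lambda_0+\varepsilon x_a$. Statements (i) and (ii) follow. The size bounds follow from $2^m\le n\le(c2^m)^{O(1)}$ and $\log U=O(m\log n)$. □

**Remark 4.3.** For the one-clause formula used in Theorem 2.4, the grid has $2^{\Theta(m)}$ vertices, coefficients of $O(m^2)$ bits, and at least $2^{m^2}-1$ breakpoints. Thus planar acyclic graphs with $v$ vertices can have $v^{\Omega(\log v)}$ shortest-path breakpoints with integer coefficients of $O(\log^2v)$ bits, compared with $O(\log^3v)$ in [4, 13]. This order is optimal, because $B$-bit integer coefficients allow only $O(v2^B)$ slopes.

## References

[1] C.H. Bennett, Time/space trade-offs for reversible computation, SIAM J. Comput. 18 (1989) 766–776.

[2] S.H. Cameron and S.G. Narayanamurthy, A search problem, Oper. Res. 12 (1964) 623–629.

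[3] P.J. Carstensen, The complexity of some problems in parametric linear and combinatorial programming, Ph.D. Thesis, University of Michigan (1983).

[4] K. Gajjar and J. Radhakrishnan, Parametric shortest paths in planar graphs, in: Proceedings 60th IEEE Symposium on Foundations of Computer Science (2019); arXiv:1811.05115.

[5] D. Gusfield, Sensitivity analysis for combinatorial optimization, Ph.D. Thesis, University of California, Berkeley (1980).

[6] R. Hassin and M. Henig, Monotonicity and efficient computation of optimal dichotomous search, Discrete Appl. Math. 46 (1993) 221–234.

[7] R. Hassin and R. Hotovely, Asymptotic analysis of dichotomous search with search and travel costs, European J. Oper. Res. 58 (1992) 78–89.

[8] K. Hinderer, On dichotomous search with direction-dependent costs for a uniformly hidden object, Optimization 21 (1990) 215–229.

[9] P. Hrubeš and A. Yehudayoff, Shadows of Newton polytopes, in: Proceedings 36th Computational Complexity Conference (2021).

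[10] T.C. Hu and M.L. Wachs, Binary search on a tape, SIAM J. Comput. 16 (1987) 573–590.

[11] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

[12] D.E. Knuth, Optimum binary search trees, Acta Inform. 1 (1971) 14–25.

[13] K. Mulmuley and P. Shah, A lower bound for the shortest path problem, J. Comput. System Sci. 63 (2001) 253–267.

[14] S. Murakami, A dichotomous search with travel cost, J. Oper. Res. Soc. Japan 19 (1976) 245–254.

[15] L.G. Valiant, S. Skyum, S. Berkowitz and C. Rackoff, Fast parallel computation of polynomials using few processors, SIAM J. Comput. 12 (1983) 641–644.

[16] M.L. Wachs, On an efficient dynamic programming technique of F.F. Yao, J. Algorithms 10 (1989) 518–530.
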